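# ON MINIMAX TESTS AND CONFIDENCE BALLS FOR CURVES WITH FRACTAL SETS OF IRREGULARITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall, Kerkyacharian and Picard (1999) proved that block thresholding attains the rate for smooth curves even when the curve is irregular on $O(2^{\gamma i})$ intervals at each dyadic level $i$, provided $\gamma$ is not too large. We ask how far their risk bound can be strengthened to an error bound computed from the data. We find the exact order of the smallest radius of an honest confidence ball over their class, which is also the minimax testing rate. We assume fixed class constants, normal errors of known variance, $L_2$ smoothness above $1/4$, and local polynomials of high enough degree. At $\gamma=1/2$ the irregular part of the rate is that of the chi-squared method, with $n$ replaced by $n\sqrt{\log n}$. This comes from a general formula. If the support of a vector of $2^i$ normal means meets at most $k_j$ dyadic blocks at level $j$, and the $k_j$ grow geometrically, then the least detectable squared norm has order $(\sum_j2^{j-i}k_j^{-2})^{-1/2}$. When $k_j=2^{j/2}$, a test that treats blocks symmetrically can attain this order only by using a positive fraction of all dyadic block lengths.

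*Key words and phrases:* Adaptivity, block length, confidence ball, effective resistance, lower bound, nonparametric regression, signal detection, tree.

## 1. Introduction

Block thresholding can absorb a great deal of irregularity at no cost. Hall, Kerkyacharian and Picard (1999), henceforth HKP, studied a class $\mathcal H$ of curves having smoothness $s_2$ except on $O(2^{\gamma i})$ intervals at level $i$, where smoothness may fall to $s_1$. They showed that if $\gamma<(2s_1+1)/(2s_2+1)$, their estimator has mean integrated squared error $O(n^{-2s_2/(2s_2+1)})$. It converges faster if the curve happens to be smoother. The user, however, is not told when this has occurred. The natural strengthening is a confidence ball that is valid throughout $\mathcal H$ and shrinks with the actual error. For Besov and Sobolev classes the limits to such balls are known; see Cai and Low (2006) and Robins and van der Vaart (2006).

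Here we determine the limit for $\mathcal H$, under conditions (C) of Section 4. The radius can follow the actual error down to an explicit level $\rho_n$, and no further. Irregularities that cost nothing in estimation may determine $\rho_n$. For example, take $s_1=3/4$, $s_2=3/2$ and $\gamma=1/2$. The estimation rate is $n^{-3/4}$, with or without the irregularities. Without them $\rho_n^2$ would have order $n^{-6/7}$. With them its exact order is $n^{-4/5}(\log n)^{-2/5}$.

The negative power of the logarithm is the main new feature. Consider $p=2^i$ normal means, at most $k$ of them nonzero. The least detectable squared norm has order $k\log(1+p/k^2)$ if $k<\sqrt p$, and $\sqrt p$ otherwise (Baraud (2002), Collier, Comminges and Tsybakov (2017)). Thus, from $k=\sqrt p$ onward, sparsity does not improve the rate of the chi-squared test. The same threshold underlies the Besov theory of Lepski and Spokoiny (1999) and Cai and Low (2005). But $\mathcal H$ is defined by uniform polynomial approximation, so that a large coefficient also makes the coarser intervals around it irregular. The support is therefore constrained at many scales at once. We show that geometrically growing bounds $k_j$ on the number of occupied blocks lead to the order

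$$\Lambda(k)=\Big(\sum_{j=0}^i2^{j-i}k_j^{-2}\Big)^{-1/2}.\tag{1.1}$$

The scales combine like resistances in series. When $k_j=2^{j/2}$ they contribute equally, and $\Lambda(k)\asymp(p/\log p)^{1/2}$.

Our procedure keeps or discards whole blocks, as block thresholding does. However, the score of a block is built by repeatedly pooling two halves, each of which is first passed through a slightly convex function. One step gains almost nothing, but the gains compound.

Several ingredients are borrowed. The lower bounds use Ingster's second moment method (Ingster and Suslina (2003)), applied to structured supports by Arias-Castro, Candès, Helgason and Zeitouni (2008) and Addario-Berry, Broutin, Devroye and Lugosi (2010). Resistances govern percolation on trees (Lyons (1992)). Counting subtrees to avoid logarithms is standard (Cohen, Dahmen, Daubechies and DeVore (2001)), and the step from distance estimation to confidence balls follows Robins and van der Vaart (2006). These tools suffice when one term dominates (1.1), as happens for $\gamma\ne1/2$. The idea that nonlinear statistics accumulate a logarithm at a critical exponent occurs in work of Giacomin, Lacoin and Toninelli (2010) on pinning models, where the random set has a known law. Our principal contribution is an upper bound that matches (1.1) uniformly over supports and amplitudes.

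Section 2 will describe the model and procedures, and Section 3 the class $\mathcal H$. Results will be stated and discussed in Section 4, and proved in Section 5.

## 2. Model and Procedures

We observe

$$Y_m=g(m/n)+\epsilon_m,\qquad1\le m\le n,\tag{2.1}$$

with independent $\mathrm N(0,\sigma^2)$ errors and $\sigma$ known. By adding and subtracting a simulated copy of the errors we obtain two independent samples $Y'$ and $Y''$, each with error variance $2\sigma^2$. Write $\|\cdot\|$ for the norm of $L_2[0,1]$, and $\|f\|_n^2=n^{-1}\sum_mf(m/n)^2$.

A *node* of level $i$ is an interval $(l2^{-i},(l+1)2^{-i}]\subseteq[0,1]$. Its two halves are its children. Let $V_i$ consist of the functions that are polynomials of degree less than $N$ on each node of level $i$. We use only levels with $2^i=o(n)$. Hence, for large $n$, each node contains at most $2n2^{-i}$ design points, and

$$\tfrac12\|q\|^2\le\|q\|_n^2\le2\|q\|^2\qquad\text{for }q\in V_i.\tag{2.2}$$

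Projections and orthogonality will refer to $\|\cdot\|_n$. For a node $u$ of level $i$, let $W_u$ be the $N$-dimensional space of functions in $V_{i+1}$ that vanish off $u$ and are orthogonal to $V_i$. The standardized coordinates of $Y'$ in these spaces satisfy

$$y_u=\theta_u+z_u\in\mathbb R^N,\qquad u\text{ of level }i,\tag{2.3}$$

where the $z_u$ are independent standard normal vectors.

We also study (2.3) in its own right, for any $N\ge1$. Nodes of level $i$ are then called *leaves*, and $|\theta_u|^2$ is the *energy* of leaf $u$. Put $\|\theta\|^2=\sum_u|\theta_u|^2$. A node is *occupied* if it contains a leaf of positive energy. A *profile* is a real sequence $k=(k_0,\ldots,k_i)$ with $k_0=1$ and $k_{j-1}\le k_j\le2k_{j-1}$. Let $\Theta(k)$ be the set of $\theta$ having at most $k_j$ occupied nodes at each level $j$. Put $K_j=k_0+\cdots+k_j$, and define $\Lambda(K)$ as at (1.1).

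The screening rule depends on $k$ and on a large constant $\kappa$. Let

$$r_j=2^jK_j^{-2},\qquad R_j=r_0+\cdots+r_j,\qquad D_j=R_j-\tfrac12R_i.$$

Let $j^*$ be the largest $j\le i$ with $D_j\le\kappa^2r_j$; note that $j=0$ qualifies. For $j^*<j\le i$ put $a_j=(r_j/D_j)^{1/2}$. Then

$$a_j<1/\kappa,\qquad D_{j-1}=(1-a_j^2)D_j,\qquad D_{j^*}>0.\tag{2.4}$$

Give each leaf the score $S_u=(|y_u|^2-N)/\sqrt{2N}$. Suppose scores have been defined at level $j>j^*$, and let $Z_j$ have the distribution of such a score when $\theta=0$. With $\phi(x)=(1+x^2)^{1/2}$, define

$$T_j(x)=\frac{x+a_j\{\phi(x)-E\phi(Z_j)\}}{\varsigma_j},\qquad\varsigma_j^2=\operatorname{var}\{Z_j+a_j\phi(Z_j)\}.$$

A node $u$ of level $j-1$, with children $u'$ and $u''$, receives the score

$$S_u=2^{-1/2}\{T_j(S_{u'})+T_j(S_{u''})\}.\tag{2.5}$$

Thus every $Z_j$ has zero mean and unit variance. Let $\mathcal B$ be the family of sets of level-$j^*$ nodes which, counted together with all their ancestors, number at most $K_{j^*}$. Choose $\widehat B\in\mathcal B$ to maximize $\sum_{u\in B}S_u$. The rule keeps the leaves lying in $\widehat B$ and discards the others.

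In model (2.1) we apply this rule at levels $i_0\le i<i_1$. Let $\widehat V$ be the sum of $V_{i_0}$ and the spaces $W_u$ that are kept, and let $\widehat P$ be the projection onto $\widehat V$. For $f\in L_2[0,1]$ we estimate $\|g-f\|$ by

$$\hat d(f)=\Big\{\|\widehat PY''-f\|^2-E\big(\|\widehat P\epsilon''\|^2\mid Y'\big)\Big\}_+^{1/2},\tag{2.6}$$

where $\epsilon''$ is the error vector of $Y''$. The profiles and levels will be specified in the next two sections.

## 3. The Class $\mathcal H$ and Its Profiles

Fix $v\ge1$. A *window* of level $i$ is a set $[l2^{-i},(l+v)2^{-i}]\cap[0,1]$, with $0\le l<2^i$. The *error* of $g$ on a window is its uniform distance there from the polynomials of degree less than $N$ that agree with $g$ at the left endpoint. Call the window *bad* if this error exceeds $C_22^{-s_2i}$. HKP's class $\mathcal H=\mathcal H(s_1,s_2,\gamma,C_1,C_2,C_3,N,v)$ consists of those $g$ which, at every level $i\ge0$, have at most $C_32^{\gamma i}$ bad windows, each with error at most $C_12^{-s_1i}$.

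Put $t=s_1+\frac12(1-\gamma)$. This is the $L_2$ smoothness of the irregular part. Let $\lambda_i$ equal $2^{\gamma i}$, $2^{i/2}(i+1)^{-1/2}$ or $2^{i/2}$, according as $\gamma<\frac12$, $\gamma=\frac12$ or $\gamma>\frac12$.

**Example 3.1.** *Power profiles.* If $k_j=2^{\gamma j}$ with $0<\gamma<1$, then $\Lambda(k)\asymp\lambda_i$.

**Example 3.2.** *Nearly critical profiles.* Let $k_j=2^{j/2}(j+1)^\beta$. Then $\Lambda(k)\asymp2^{i/2}i^{\beta-1/2}$ for $0\le\beta<\frac12$, and $\Lambda(k)\asymp2^{i/2}(\log i)^{-1/2}$ for $\beta=\frac12$. So $\Lambda(k)$ can be $o(\sqrt p)$ even when the support has larger order than $\sqrt p$.

Up to a small remainder, the coefficients of a function in $\mathcal H$ obey a power profile over a positive fraction of the levels.

**Proposition 3.1.** *Let $0<\gamma\le\frac12$ and $s_2>\frac14$. Put $\eta=1/(4s_2)$, $C_4=2\max(1,C_3)$ and*

$$k_j=\min\big\{2^j,\ C_4\,2^{\gamma\max\{j,(1-\eta)i\}}\big\},\qquad0\le j\le i.\tag{3.1}$$

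*For $g\in\mathcal H$, the vector $\theta$ at (2.3) becomes an element of $\Theta(k)$ on setting to zero leaves of total energy at most $Cn2^{-2s_2i}$. Furthermore $\Lambda(K)\le C\lambda_i$, and $R_i\le Cr_i$ if $\gamma<\frac12$. Here $C$ does not depend on $g$, $i$ or $n$.*

## 4. Main Results

Fix $0<\alpha<\frac12$. The *squared separation* of a class is the infimum of those $\rho^2$ for which zero can be tested against the members of norm at least $\rho$, with the two maximal error probabilities summing to at most $\alpha$. Randomized procedures are allowed. We begin with model (2.3).

**Theorem 4.1.** (i) *Let $k$ be any profile, and let $\kappa$ exceed a constant depending only on $N$. The screening rule keeps at most $16\Lambda(K)^2$ leaves. If $\theta$ becomes an element of $\Theta(k)$ on setting to zero leaves of total energy $\mathcal E_0$, then the expected energy of the discarded leaves is at most*

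$$C(N,\kappa)\big\{\Lambda(K)+e^{3(i-j^*)/\kappa}\,\mathcal E_0\big\}.$$

(ii) *Suppose that $K_j\le C_0k_j$ for all $j$. Then the squared separation of $\Theta(k)$, and the risk $\inf_{\hat d}\sup_{\theta\in\Theta(k)}E(\hat d-\|\theta\|)^2$, both lie between two positive multiples of $\Lambda(k)$. The multiples depend only on $N$, $C_0$ and $\alpha$.*

**Remark 4.1.** *Optimality of the chi-squared test.* Let $k_0,k_1,\ldots$ be an infinite profile satisfying the growth condition in (ii). As $i\to\infty$, the chi-squared order $2^{i/2}$ is optimal if and only if $\sum_j2^jk_j^{-2}<\infty$. Some growth condition is needed in (ii): for $k_j\equiv1$ the squared separation has order $i$, whereas $\Lambda(k)\asymp1$.

**Remark 4.2.** *Number of block lengths.* Say that a test *uses $L$ block lengths* if there are $L$ levels such that the test is unchanged by every permutation of leaves that maps nodes to nodes at each of these levels. Symmetric term-by-term tests have $L=0$. A test based on the total energy retained by block thresholding, with any dyadic block length and any threshold, has $L=1$. The next result shows that in the critical case $L$ must be of order $i$ if the rate $\Lambda(k)$ is to be attained.

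**Proposition 4.1.** (*Block lengths.*) *In model (2.3) let $k_j=2^{j/2}$ and $0<\delta\le1$. For every test using $L$ block lengths there is a $\theta\in\Theta(k)$, with $\|\theta\|^2=\delta\,2^{i/2}(2L+5)^{-1/2}$, at which power exceeds size by at most $\delta/2$.*

We now return to regression. Let all parameters of $\mathcal H$ be fixed, with $C_1,C_2,C_3>0$ and

$$0<s_1<s_2<N,\qquad s_1\le N-1,\qquad0<\gamma<1,\qquad\min(s_2,t)>\tfrac14.$$

These assumptions, together with model (2.1), are conditions (C). Define

$$\rho_n^2=n^{-4s_2/(4s_2+1)}+\xi_n,\qquad
\xi_n=\begin{cases}n^{-2t/(2t+\gamma)}&\text{if }\gamma<\frac12,\\ (n\sqrt{\log n})^{-4t/(4t+1)}&\text{if }\gamma=\frac12,\\ n^{-4t/(4t+1)}&\text{if }\gamma>\frac12.\end{cases}$$

Let $i_0$ and $i'$ be the least integers with $2^{i_0/2}\ge n\rho_n^2$ and $2^{-2ti'}\le\xi_n$. If $\gamma>\frac12$ or $t\ge s_2$, take $i_1=i_0$, so that there is no screening. Otherwise take $i_1=\max(i_0,i')$, use the profiles (3.1), and let $\kappa$ be a sufficiently large constant depending on $\mathcal H$. A random ball in $L_2[0,1]$ is *honest* if it covers $g$ with probability at least $1-\alpha$ for every $g\in\mathcal H$.

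**Theorem 4.2.** *Under conditions (C) there are constants $c,C>0$ such that the following hold for all large $n$.*

(i) *For every $f\in L_2[0,1]$, either fixed or computed from $Y'$,*

$$\sup_{g\in\mathcal H}E\{\hat d(f)-\|g-f\|\}^2\le C\rho_n^2.$$

*The ball with centre $f$ and radius $\hat d(f)+(C/\alpha)^{1/2}\rho_n$ is honest. Its expected squared radius is $O(E\|f-g\|^2+\rho_n^2)$, uniformly in $g\in\mathcal H$.*

(ii) *Every honest ball has expected squared radius at least $c\rho_n^2$ when $g=0$.*

(iii) *The squared separation of $\mathcal H$, and the minimax mean squared error for estimating $\|g\|$ over $\mathcal H$, are both of exact order $\rho_n^2$.*

**Remark 4.3.** *Range of adaptation.* Let $F_s$ be a ball, centred at zero, of functions in $B_{s\infty\infty}$ supported in $[0,1]$. HKP's estimator has risk $O(n^{-2s/(2s+1)})$ on $F_s$ whenever $s$ is less than the order of its wavelet (their Proposition 4.1). Take that order greater than $2s_2$, and compute the estimator from $Y'$ to serve as $f$. Theorem 4.2 then shows that an honest ball with expected squared radius $O(n^{-2s/(2s+1)})$ on $\mathcal H\cap F_s$ exists if and only if

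$$s\le\min\Big\{2s_2,\ \frac{t}{\min(\gamma,1/2)}\Big\}.$$

One ball serves for all such $s$.

**Remark 4.4.** *Allowable irregularity.* The irregularities leave the order of $\rho_n$ unchanged if and only if $t\ge s_2\min(2\gamma,1)$. For $\gamma\le\frac12$ this reads $\gamma\le(2s_1+1)/(4s_2+1)$. The denominator in HKP's condition for estimation is $2s_2+1$.

**Remark 4.5.** *Role of the conditions.* The bound $\min(s_2,t)>\frac14$ keeps the relevant levels coarser than the design. The condition $s_1\le N-1$ is used only for the lower bounds. HKP allow $C_3$ to increase with $n$, and we do not treat that case.

## 5. Proofs of Theorems and Propositions

**Proof of Theorem 4.1.** In Parts (a)–(c) the constants $c,C$ depend only on $N$, and not on $\kappa$. Since $|\phi'|\le1$ we have $|\varsigma_j-1|\le a_j$. Therefore $T_j$ is convex and increasing, with

$$|T_j'(x)-1|\le3a_j,\qquad|T_j(x)-x|\le Ca_j(1+|x|).\tag{5.1}$$

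*Part (a): The null distributions.* For $X$ with zero mean and unit variance, let $\zeta(X)=\sup|Ef(X)-Ef(G)|$. Here $G$ is standard normal, and $f$ ranges over functions whose second derivative is 1-Lipschitz. This is the ideal metric of Zolotarev (1976). Write $\zeta_j=\zeta(Z_j)$.

**Lemma 5.1.** *There is a $\lambda=\lambda(N)>0$ such that, for large $\kappa$ and all $j\ge j^*$, $E\cosh(\lambda Z_j)\le2$ and $\zeta_j\le C$. For $j>j^*$,*

$$\sum_{l=j}^ia_l\zeta_l\le C\kappa^{-1}+C\sum_{l=j}^ia_l^2.\tag{5.2}$$

*Proof.* Taking $f=|x|^3/6$ gives $E|Z_j|^3\le2+6\zeta_j$. In the definition of $\zeta$ we may subtract a quadratic from $f$, and so assume $|f'(x)|\le x^2/2$. Hence $\zeta_i\le C$ and, by (5.1),

$$\zeta\{T_j(Z_j)\}\le\zeta_j+Ca_j(1+\zeta_j).$$

Replacing the two summands in (2.5) by normal variables, one at a time, gives $\zeta_{j-1}\le2\cdot2^{-3/2}\zeta\{T_j(Z_j)\}$. For large $\kappa$ it follows that $\zeta_{j-1}\le\frac34\zeta_j+Ca_j$, whence

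$$\zeta_l\le C(3/4)^{i-l}+C\sum_{m>l}(3/4)^{m-l}a_m.$$

This proves boundedness. It also proves (5.2), since $a_l<1/\kappa$ and $2a_la_m\le a_l^2+a_m^2$.

The exponential bound holds at level $i$ if $\lambda\le1$ is small. Assume it at level $j$, and put $X=\lambda T_j(Z_j)/\sqrt2$. By (5.1), $|X|\le\frac34\lambda|Z_j|+1$, and so $Ee^{4|X|/3}\le16$. For any $b>0$,

$$E(X^2e^{|X|})\le\tfrac12\lambda^2e^b+16\sup_{x\ge b}x^2e^{-x/3}.$$

Choose $b$, and then $\lambda$, so that the right side is at most $\frac12$. Neither choice depends on $j$. Since $EX=0$ we obtain $Ee^{\pm X}\le\frac54$, and so $Ee^{\pm\lambda Z_{j-1}}\le(5/4)^2<2$. ∎

*Part (b): Comparison with a shift.* Let $\theta^\circ\in\Theta(k)$ be the vector obtained by setting leaves to zero as in (i). Occupancy will now refer to $\theta^\circ$. The Poisson representation of the noncentral chi-squared law allows us to write $|y_u|^2=X_u+U_u$. Here all terms are independent, $X_u$ is $\chi^2_N$, and $U_u\ge0$ has mean $|\theta_u|^2$ and variance $4|\theta_u|^2$.

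Let $S^0$ denote the scores computed with all $U_u$ omitted. Let $S^1$ denote those computed with $U_u$ included at occupied leaves only. Then $S_u^0\le S_u^1\le S_u$. The difference $\Delta_u=S_u^1-S_u^0$ vanishes at unoccupied nodes.

Define $H_j(m)=ET_j(Z_j+m)$. Put $m_u=|\theta_u^\circ|^2/\sqrt{2N}$ at the leaves, and $m_u=2^{-1/2}\{H_j(m_{u'})+H_j(m_{u''})\}$ at level $j-1$. These numbers are nonnegative, and vanish at unoccupied nodes.

**Lemma 5.2.** *For large $\kappa$, $E\Delta_u\ge m_u$ and $\operatorname{var}\Delta_u\le3E\Delta_u$.*

*Proof.* We show by induction that, for $u$ of level $j$ and every nondecreasing convex Lipschitz function $\psi$,

$$E\psi(S_u^1)\ge E\psi(Z_j+m_u).\tag{5.3}$$

At the leaves this is Jensen's inequality. If it holds at $u$, we may apply it to $\psi\circ T_j$ and obtain $E\psi\{T_j(S_u^1)\}\ge E\psi\{T_j(Z_j+m_u)\}$. Now,

$$T_j(Z_j+m_u)=T_j(Z_j)+H_j(m_u)+w(Z_j),$$

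where $Ew(Z_j)=0$, and $w$ is nondecreasing because $T_j$ is convex. With $\psi'$ denoting the right derivative,

$$\psi\{T_j(Z_j+m_u)\}\ge\psi\{T_j(Z_j)+H_j(m_u)\}+\psi'\{T_j(Z_j)+H_j(m_u)\}\,w(Z_j).$$

The mean of the last term is the covariance of two nondecreasing functions of $Z_j$, and so is nonnegative. Therefore

$$E\psi\{T_j(S_u^1)\}\ge E\psi\{T_j(Z_j)+H_j(m_u)\}.$$

Applying this to the two independent summands of (2.5) in turn proves (5.3) for the parent. The choice $\psi(x)=x$ gives $E\Delta_u\ge m_u$.

The variance bound holds at the leaves, since $4/\sqrt{2N}\le3$. Assume it at $u$, put $\bar\Delta=E\Delta_u$, and write

$$\Delta'=T_j(S_u^1)-T_j(S_u^0)=\{T_j(S_u^0+\Delta_u)-T_j(S_u^0+\bar\Delta)\}+\{T_j(S_u^0+\bar\Delta)-T_j(S_u^0)\}.$$

The first term has root mean square at most $(1+3a_j)(3\bar\Delta)^{1/2}$. The second equals a constant plus $a_j\varsigma_j^{-1}\{\phi(S_u^0+\bar\Delta)-\phi(S_u^0)\}$. The expression in these last braces is bounded by $\bar\Delta$ and is 2-Lipschitz in $S_u^0$. Its standard deviation is thus at most $\min(\bar\Delta,2)\le(2\bar\Delta)^{1/2}$. Also $E\Delta'\ge(1-3a_j)\bar\Delta$. For large $\kappa$, therefore,

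$$\operatorname{var}\Delta'\le3(1+5a_j)^2\bar\Delta\le3\sqrt2\,E\Delta'.$$

Pooling as at (2.5) divides the sum of variances by 2 and the sum of means by $\sqrt2$. This restores the constant 3. ∎

*Part (c): Growth of the shifts.*

**Lemma 5.3.** *For large $\kappa$ and every set $B$ of level-$j^*$ nodes, the energy $\mathcal E(B)$ of $\theta^\circ$ within $B$ satisfies*

$$\mathcal E(B)\le4\kappa\sqrt N\,\Lambda(K)\Big(1+K_{j^*}^{-1}\sum_{u\in B}m_u\Big).$$

*Proof.* The function $x\phi(x)-\phi'(x)$ has bounded third derivative, and zero mean under the standard normal law. Hence

$$\varsigma_j\le\tfrac12(1+\varsigma_j^2)\le1+a_jE\{Z_j\phi(Z_j)\}+a_j^2\le1+a_jE\phi'(Z_j)+Ca_j(a_j+\zeta_j).$$

By Taylor's formula, for $m\ge0$,

$$\varsigma_jH_j(m)=m\{1+a_jE\phi'(Z_j)\}+a_j\int_0^m(m-x)E\phi''(Z_j+x)\,dx.$$

Jensen's inequality gives $E\phi''(Z_j+x)\ge(2+x^2)^{-3/2}$. Consequently

$$H_j(m)\ge m\{1-Ca_j(a_j+\zeta_j)\}+ca_j\,\frac{m^2}{1+m}.\tag{5.4}$$

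Let $\mu_j$ be the sum of $m_u$ over the level-$j$ nodes within $B$. It has at most $K_j$ nonzero terms. By the Cauchy–Schwarz inequality, the corresponding sum of $m_u^2/(1+m_u)$ is at least $\mu_j^2/(K_j+\mu_j)$. Summing (5.4), we find that

$$\sqrt2\,\mu_{j-1}\ge\mu_j\Big\{1+\frac{ca_j\mu_j}{K_j+\mu_j}-Ca_j(a_j+\zeta_j)\Big\}.\tag{5.5}$$

Put $M_j=2^{-j/2}D_j^{1/2}\mu_j$. From the definitions,

$$M_i=\frac{\mathcal E(B)}{2\sqrt N\,\Lambda(K)},\qquad\frac{\mu_j}{K_j}=a_jM_j\quad(j>j^*),\qquad\frac{\mu_{j^*}}{K_{j^*}}\ge\frac{M_{j^*}}\kappa.\tag{5.6}$$

If $M_i<2\kappa$ there is nothing to prove. Otherwise we claim that $M_j\ge M_i/2$ for all $j\ge j^*$.

Suppose this is true at levels $j,\ldots,i$, where $j>j^*$. At each such level $l$ we have $\mu_l/K_l\ge\kappa a_l$ and $\kappa a_l<1$, so that $\mu_l/(K_l+\mu_l)\ge\kappa a_l/2$. Substitute this in (5.5), and use (2.4). All the resulting corrections are $O(1/\kappa)$, so we may take logarithms to get

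$$\log(M_{l-1}/M_l)\ge c\kappa a_l^2-Ca_l^2-Ca_l\zeta_l.$$

By (5.2), for large $\kappa$,

$$\log(M_{j-1}/M_i)\ge(c\kappa-C)\sum_{l=j}^ia_l^2-C\kappa^{-1}\ge-\log2.$$

This proves the claim, and the lemma follows from (5.6). ∎

*Part (d): Derivation of (i).* Since $K_{l+1}\le2K_l+1$, we have $K_{j^*}\le2^{j^*-l+1}K_l$ for $l\le j^*$. With $x=2^{j^*}/K_{j^*}$, this gives $r_l\le\min(2^l,4x^22^{-l})$, and so $R_{j^*}\le8x$. By (2.4), $R_i\le16x$. The number of leaves kept is at most

$$K_{j^*}2^{i-j^*}=2^i/x\le16\cdot2^i/R_i=16\Lambda(K)^2.$$

A rooted subtree is determined by two bits for each of its nodes, so $\mathcal B$ has at most $8^{K_{j^*}}$ members. By Lemma 5.1 and independence, $\Xi=\max_{B\in\mathcal B}|\sum_{u\in B}S_u^0|$ satisfies

$$E\Xi\le\lambda^{-1}\log\big(2\cdot8^{K_{j^*}}4^{K_{j^*}}\big)\le CK_{j^*}.$$

Let $\Gamma$ be the sum of $S_u-S_u^1$ over level $j^*$. By (2.4) and (5.1),

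$$E\Gamma\le e^{3(i-j^*)/\kappa}\,2^{-(i-j^*)/2}\mathcal E_0.$$

The set $B^*$ of occupied nodes of level $j^*$ belongs to $\mathcal B$. The definition of $\widehat B$ therefore gives $\sum_{B^*}S_u^1\le\sum_{\widehat B}S_u^1+\Gamma$, whence

$$\sum_{u\in B^*\setminus\widehat B}\Delta_u\le2\Xi+\Gamma.$$

For $u\in B^*$ we have $E\Delta_u\le2\Delta_u+(\Delta_u-E\Delta_u)^2/E\Delta_u$, as is seen by expanding the square. Using both parts of Lemma 5.2,

$$E\sum_{u\in B^*\setminus\widehat B}m_u\le4E\Xi+2E\Gamma+3K_{j^*}.$$

The discarded energy is at most $\mathcal E(B^*\setminus\widehat B)+\mathcal E_0$. Lemma 5.3 holds for all sets $B$, and so for this random one. Since $\Lambda(K)2^{-(i-j^*)/2}/K_{j^*}=(r_{j^*}/R_i)^{1/2}\le1$, assertion (i) follows.

*Part (e): Derivation of (ii).* We need two further lemmas.

**Lemma 5.4.** *Let $h$ belong to a real Hilbert space. Let $z$ be a centred Gaussian vector there, whose covariance has rank at most $p\ge1$ and operator norm at most $w$. If $Q=\|h+z\|^2-E\|z\|^2$, then $E(Q_+^{1/2}-\|h\|)^2\le6w\sqrt p$.*

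*Proof.* We have $EQ=\|h\|^2$ and $\operatorname{var}Q\le2pw^2+4w\|h\|^2$. If $\|h\|^2\le w\sqrt p$, bound the squared error by $|Q-EQ|$. Otherwise bound it by $(Q-EQ)^2/\|h\|^2$. ∎

For a profile consisting of powers of 2, choose nodes at random as follows. Choose the root. If $k_j=2k_{j-1}$, call $j$ a *branching level*, and choose both children of each chosen node of level $j-1$. Otherwise choose one child of each, by independent fair coins. Given fixed vectors $w_u$, put $\theta_u=\pm w_u$ at the $k_i$ chosen leaves, with independent fair signs, and $\theta_u=0$ elsewhere. Let $q_j=2^jk_j^{-2}$, and let $q_*$ be the sum of $q_j$ over branching levels.

**Lemma 5.5.** *Suppose $0<\delta\le1$, $|w_u|^2\le\mathcal E/k_i$ for all $u$, and*

$$\mathcal E^2\le\delta^22^i/(1+q_*+q_i).\tag{5.7}$$

*Then the marginal law of $y$ is within total variation distance $\delta/2$ of its law when $\theta=0$. The leaves may have any dimensions. Condition (5.7) holds if $\mathcal E\le\delta\Lambda(k)/\sqrt2$.*

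*Proof.* Put $x_i=(\mathcal E/k_i)^2$, which is at most 1 by (5.7). Let $J$ be the set of leaves common to two independent draws. The chi-squared divergence satisfies

$$1+\chi^2=E\prod_{u\in J}\cosh(|w_u|^2)\le E(1+x_i)^{|J|}.$$

Let $1+x_j$ be the last expectation computed within a single node of level $j$, given that both draws choose it. Then $\chi^2\le x_0$.

At a nonbranching level, $x_{j-1}=x_j/2$ and $q_{j-1}=q_j/2$, so $q_j/x_j$ is unchanged. At a branching level, $x_{j-1}=2x_j+x_j^2$ and $q_{j-1}=2q_j$, so

$$\frac{q_{j-1}}{x_{j-1}}\ge\frac{q_j}{x_j}-\frac{q_j}2.$$

Hence $1/x_0\ge2^i\mathcal E^{-2}-q_*/2\ge\delta^{-2}$. Total variation distance is at most $\frac12(\chi^2)^{1/2}$. The last assertion holds because $1+q_*+q_i\le2\sum_jq_j$. ∎

For the upper bounds in (ii), form the independent vectors $(y\pm z')/\sqrt2$, with $z'$ simulated. Screen the first, and apply Lemma 5.4 to the coordinates of the second that are kept. After multiplication by $\sqrt2$, this estimates $\|\theta\|$ with mean squared error at most $C\Lambda(K)\le CC_0\Lambda(k)$. Markov's inequality converts the estimator into a test.

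For the lower bounds, round each $k_j$ down to a power of 2. The result is a profile, and $\Lambda(k)$ is at most halved. Lemma 5.5, with $\delta=1$, gives a prior on $\Theta(k)$ with $\|\theta\|^2=\Lambda(k)/3$, against which the error probabilities of any test sum to at least $\frac12$. Applying this to the test that rejects when $\hat d^{\,2}>\Lambda(k)/12$ gives the bound for estimation. ∎

**Proof of Proposition 4.1.** The $L$ levels, together with 0 and $i$, divide the tree into at most $L+1$ stretches. Let $\tilde k$ be the profile that equals $2^{\lfloor j/2\rfloor}$ at the ends of each stretch, and does all its branching at the start of the stretch. For $\tilde k$ we have $q_j\le2$ at these ends, and $q_j$ halves at each branching level. Thus $1+q_*+q_i\le2L+5$. By Lemma 5.5, some $\theta$ in the support of the associated prior has the stated norm, and power at most $\delta/2$ above the size.

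In every stretch, each occupied node at the coarse end has the same number of occupied descendants at the fine end as it would under the profile $2^{\lfloor j/2\rfloor}$. Working down from the root, we may therefore carry $\theta$ into $\Theta(k)$ by a permutation that maps nodes to nodes at the $L$ levels. This does not alter the power. ∎

**Proof of Proposition 3.1.** Let $\omega(u)$ be the uniform distance of $g$, on the node $u$, from polynomials of degree less than $N$. It does not decrease when $u$ is enlarged, and it does not exceed the error on the window with the same level and left endpoint. Since $W_u$ is orthogonal to these polynomials, $|\theta_u|^2\le Cn2^{-i}\omega(u)^2$.

Set to zero the leaves with $\omega(u)\le C_22^{-s_2(1-\eta)i}$. Treating bad windows separately, and noting that $2s_2\eta\le1-\gamma$, we see that their total energy is at most

$$Cn\big\{2^{-2s_2i}+2^{(\gamma-1)i}2^{-2s_2(1-\eta)i}\big\}\le Cn2^{-2s_2i}.$$

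At any level $j\ge(1-\eta)i$, an ancestor of a remaining leaf has $\omega>C_22^{-s_2j}$. There are at most $C_32^{\gamma j}$ such nodes. At coarser levels there are no more ancestors than at level $\lceil(1-\eta)i\rceil$. Hence the remaining vector lies in $\Theta(k)$.

For $j\ge(1-\eta/2)i$,

$$K_j\le C2^{\gamma j}+C_4(i+1)2^{\gamma(1-\eta)i}\le C2^{\gamma j},$$

so that $r_j\ge c2^{(1-2\gamma)j}$. Summing over these $j$ gives $\Lambda(K)\le C\lambda_i$. Finally, $r_j\le2^{(1-2\gamma)j}$ for all $j$, which gives $R_i\le Cr_i$ when $\gamma<\frac12$. ∎

**Proof of Theorem 4.2.** Conditions (C) and the definitions of the levels imply that $2^{i_1}$ and $2^{i'}$ are $o(n)$, and that

$$2^{-2s_2i_0}\le\rho_n^2,\qquad2^{-2ti_1}\le\rho_n^2,\qquad n^{-1}\lambda_{i'}\asymp2^{-2ti'}\asymp\xi_n.\tag{5.8}$$

*Part (a): Upper bounds.* By Theorem 4.1(i) and Proposition 3.1,

$$\dim\widehat V\le N2^{i_0}+C\sum_{i<i'}\lambda_i^2\le C(n\rho_n^2)^2.\tag{5.9}$$

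Let $P$ be the projection onto $V_{i_1}$. Choose $q\in V_{i_1}$ within $\omega(u)$ of $g$ on each node $u$ of level $i_1$. Both $\|g-q\|^2$ and $\|g-q\|_n^2$ are at most $C(2^{-2s_2i_1}+2^{-2ti_1})$. By (2.2), $\|Pg-q\|^2\le2\|g-q\|_n^2$. Thus $\|g-Pg\|^2\le C\rho_n^2$.

If there is no screening then $\widehat P=P$. Otherwise, by (2.2), Theorem 4.1(i) and Proposition 3.1,

$$E\|Pg-\widehat Pg\|^2\le C\sum_{i_0\le i<i'}\big\{n^{-1}\lambda_i+e^{3(i-j^*)/\kappa}2^{-2s_2i}\big\},$$

where $j^*$ depends on $i$. The first terms sum to $O(\xi_n)$. If $\gamma<\frac12$ then $R_i\le Cr_i$, so $j^*=i$ for large $\kappa$, and the second terms sum to $O(\rho_n^2)$. In the remaining case $\gamma=\frac12$ and $t<s_2$. Then $2^{i_0}\ge(n\xi_n)^2\ge c2^{i'}/\log n$, and the second terms sum to at most

$$Ce^{3i'/\kappa}(\log n)^{2s_2}2^{-2s_2i'}=o(2^{-2ti'})$$

when $\kappa$ is large. In all cases $E\|g-\widehat Pg\|^2\le C\rho_n^2$.

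Given $Y'$, the covariance of $\widehat P\epsilon''$ in $L_2[0,1]$ has operator norm at most $4\sigma^2/n$, by (2.2). Lemma 5.4 and (5.9) give $E\{\hat d(f)-\|\widehat Pg-f\|\}^2\le C\rho_n^2$. The triangle inequality yields the risk bound in (i). The rest of (i), and the upper bounds in (iii), follow from this bound and Markov's inequality.

*Part (b): Least favourable curves.* Put $\delta=1-2\alpha$. We construct priors on $\mathcal H$ under which the law of the data is within $\delta/2$ of its law for $g=0$. They have the form

$$g(x)=h\sum\pm\,b(2^ix-l),$$

where the sum is over the leaves $(l2^{-i},(l+1)2^{-i}]$ chosen as for Lemma 5.5. The bump $b$ is supported in $[0,1]$, with $\sup|b|=1$. Then $\|g\|^2\asymp h^2k_i2^{-i}$, and we may take $\mathcal E=2nh^2k_i2^{-i}/\sigma^2$ in that lemma. Below, $c_0>0$ is a small constant.

First take $2^i\asymp n^{2/(4s_2+1)}$, $k_j=2^j$, $h=c_02^{-s_2i}$ and $b$ infinitely differentiable. The error on a window of level $j$ is at most $2h$ if $j\le i$. By Taylor's formula it is at most $Ch2^{-N(j-i)}$ if $j>i$. So there are no bad windows. Also $\mathcal E\le Cc_0^22^{i/2}\le Cc_0^2\Lambda(k)$, and Lemma 5.5 applies. This is Ingster's prior, and under it $\|g\|^2\asymp n^{-4s_2/(4s_2+1)}$.

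Next take $i=i'$, $h=c_02^{-s_1i}$ and $k_j=\max(1,2^{\lfloor\gamma j\rfloor-\nu})$, where the integer $\nu\ge0$ satisfies $(N+1)(v+2)2^{-\nu}\le C_3$. A smooth bump would now create too many bad windows at levels finer than $i$. Instead let $b$ be a multiple of the B-spline of degree $N-1$ with knots $0,1/N,\ldots,1$. Its derivative of order $N-2$ is Lipschitz. We check that $g\in\mathcal H$, in three ranges of levels.

At the boundedly many levels with $\lfloor\gamma j\rfloor<\nu$ there are no bad windows for large $n$, because $h\to0$.

At the other levels $j\le i$, at most $(v+2)k_j\le C_32^{\gamma j}$ windows meet the support of $g$. The error on each is at most $2h\le C_12^{-s_1j}$.

At levels $j>i$ the error is zero unless the window contains a knot. There are at most $(N+1)(v+2)k_i\le C_32^{\gamma j}$ such windows. On each, the Taylor polynomial of degree $N-2$ at the left endpoint has error at most $Ch2^{-(N-1)(j-i)}$. This is at most $C_12^{-s_1j}$, since $s_1\le N-1$.

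Finally, $k_j\ge2^{\gamma j-\nu-1}$ gives $\Lambda(k)\ge c\lambda_{i'}$, while (5.8) gives $\mathcal E\le Cc_0^2\lambda_{i'}$. So Lemma 5.5 applies, and $\|g\|^2\asymp\xi_n$.

*Part (c): Lower bounds.* Under one of the two priors, $\|g\|\ge c\rho_n$. The lower bounds in (iii) follow as in the proof of Theorem 4.1(ii).

Under this prior, an honest ball contains a function of norm at least $c\rho_n$ with probability at least $1-\alpha$. When $g=0$, it therefore contains both such a function and zero with probability at least $1-2\alpha-\delta/2=\delta/2$. On that event its radius is at least $c\rho_n/2$. This proves (ii). ∎
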